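# The Price of a Black-Box Inner Code in DNA Storage with a Variable Number of Reads

Claude

*Autonomous unpublished manuscript*

## Abstract

Concatenated DNA storage codes treat the inner code as a black box, known only through a bound $p$ on its error probability. With a variable number of reads, this has been modeled by an adversary that knows the stored message. An actual inner code induces a memoryless channel, which sees one molecule at a time. We determine the optimal exponent of the average error probability for a single outer code that must work over all such channels, with $M$ molecules of length $\Theta(\log M)$ and $cM$ reads on average.

Suppose that $p\to p_0<1/2$ and that the normalized rate lies in $(0,1-e^{-(1-p_0)c})$. If $\log\frac1p=o(\log M)$, the optimal error probability is $\exp\big(-(1+o(1))\,cM(1-2p)\log\frac{1-p}{p}\big)$, so the exponent does not depend on the rate. We also find the exact exponent when $p$ decays polynomially in $M$ or faster. When $p\to0$ at most polynomially fast, linear outer codes are strictly suboptimal. In part of this regime, a Reed–Solomon code with a random hash tag approaches the optimum in polynomial time. Finally, we find the exact worst-case exponent when the outer code may depend on the inner channel.

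## I. Introduction

A concatenated DNA storage code protects each molecule with an inner code, and the pool of molecules with an outer code (see [4] for an overview). Its error exponents were studied in [2], [3] for a fixed number of reads. There the dominant failure is to sample too few distinct molecules, and the nature of the inner decoding errors does not matter.

Ling, Weinberger, and Scarlett [1] let the decoder choose when to stop reading. With $cM$ reads on average, normalized rate $R_0$, and inner error probability $p=o(1)$, they achieve error probability $p^{(\delta+o(1))M}$, where $\delta=1-e^{-c}-R_0$. They prove a matching converse for index-based codes and deterministic decoders when $\delta<ce^{-c}$. Inner errors are now dominant, so their model matters. In [1] they are chosen by an adversary, on the grounds that the inner code should be a black box.

Both adversaries in [1] know the message, whereas an inner code does not. Whatever is inside the box, its output depends only on the molecule being read. This suggests asking the black-box question literally: *how reliable can one outer code be, if it must work with every inner code whose error probability is at most $p$?* We answer this question, and compare the answer with what is possible when the box is opened.

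### A. Contributions

The following results assume that $p\to p_0<1/2$ and $0<R_0<1-e^{-(1-p_0)c}$, and concern the error probability averaged over messages.

- We find the exact black-box exponent (Theorem 4). When $p\to0$ and $\log\frac1p=o(\log M)$, the optimal error probability is $p^{(c+o(1))M}$, compared with $p^{(\delta+o(1))M}$ in [1]. The theorem also covers constant $p$ and rapidly decaying $p$. The converse allows multiset codewords and randomized decoders.
- We find the exact exponent, in the worst case over inner channels, when the outer code may depend on the channel (Theorem 5). Uniformly random errors are least favorable.
- For $p\to0$ at most polynomially fast, linear outer codes cannot attain the black-box exponent (Theorem 6). If the inner code has at least $M^2$ codewords and $p\to0$ is not too small, a polynomial-time randomized construction comes arbitrarily close to it (Theorem 7).

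The following remarks place these results in the literature.

- Our decoder uses decision feedback in the sense of Forney [5]. Huleihel, Weinberger, and Merhav [6] showed that, for random codes over fixed alphabets, not knowing the channel can reduce erasure/list exponents. Here the alphabet grows with $M$, and we optimize over all outer codes.
- That one random codebook can defeat every member of a small family of attacks is known from arbitrarily varying channels [7], and from non-malleable and tamper-detection codes [8], [9]. The latter works also use limited independence to obtain efficient codes, as we do. Tamper detection excludes maps with many fixed points or low output entropy. Both kinds occur here, and we need a bound that tracks the overlap of the two codewords involved.
- Our converse builds on the counting of partial codewords in [1], [3]. The weakness of linear codes against additive shifts is the motivation for algebraic manipulation detection codes [10].

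## II. Problem Setup

### A. Basic Notation

Logarithms are natural, and $[a]^+=\max\{a,0\}$. The inner codebook $\mathcal X$ has $M^\alpha$ molecules of length $L=\beta\log M$, where $\alpha>1$. We put $q=M^{\alpha-1}$ and split $\mathcal X$ into sets $B_1,\dots,B_M$ of size $q$. There are $K=q^{R_0M}$ messages. As in [3], we ignore the rounding of $q$ and $R_0M$.

A uniformly random message $m$ is stored as a multiset $A_m$ of $M$ molecules, in which $z$ has multiplicity $A_m(z)$. A *word* is a set with exactly one molecule from each $B_i$. A codebook is *index-based* if all its codewords are words.

### B. Inner Channels and Protocols

**Definition 1.** An *inner channel* is a stochastic matrix $W(z|x)$ on $\mathcal X$, describing sequencing followed by inner decoding. Let $\mathcal W_p$ be the set of inner channels with $W(x|x)\ge1-p$ for all $x$. Each read independently selects one of the $M$ stored molecules uniformly and passes it through $W$.

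The sequencing channel in [1] is arbitrary, so every member of $\mathcal W_p$ can arise. A *protocol* consists of a codebook and a possibly randomized decoder, which decides after each read whether to continue or to output an estimate $\hat m$. We write $P_e(W)=\mathbb P(\hat m\ne m)$, and $\overline N(W)$ for the mean number of reads. Both are averaged over $m$.

**Definition 2.** The optimal *black-box* and *known-channel* error probabilities are

$$P_{\rm bb}=\inf_{\text{protocols}}\ \sup_{W\in\mathcal W_p}P_e(W),\qquad P_{\rm kn}=\sup_{W\in\mathcal W_p}\ \inf_{\text{protocols}}P_e(W).$$

The first infimum requires $\overline N(W)\le cM$ for all $W\in\mathcal W_p$. The second requires it only for the given $W$.

In the definition of $P_{\rm bb}$, the channel may be chosen with full knowledge of the protocol. There is no secret key.

### C. Scaling of Parameters

For $X\sim\mathrm{Poisson}(\lambda)$, define

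$$\pi_h(\lambda)=\mathbb P(X\ge h),\qquad T_\lambda(\rho)=\sum_{h\ge1}[\pi_h(\lambda)-\rho]^+.$$

Thus $T_\lambda(\rho)$ is the mean of $X$ after its top $\rho$ fraction is replaced by zero. It is jointly continuous and nonincreasing in $\rho$, and $T_\lambda(0)=\lambda$. We also define

$$d(p)=(1-2p)\log\frac{1-p}{p},$$

which is the binary divergence $D(1-p\,\|\,p)$.

**Assumption 3.** The parameters $c,\alpha,R_0$ are fixed as $M\to\infty$, and $p\in(0,1/2)$ converges to some $p_0\in[0,1/2)$. With $\lambda=(1-p_0)c$, we have $R_0>0$ and $\delta:=1-e^{-\lambda}-R_0>0$. The limit $\theta=\lim\frac{\log q}{d(p)}\in[0,\infty]$ exists.

The case $\theta=\infty$ includes constant $p$, and also $p=e^{-L^a}$ with $0<a<1$. If $p=e^{-E_{\rm in}L}$, then $\theta=(\alpha-1)/(\beta E_{\rm in})$. Whenever $\theta<\infty$, we have $p_0=0$, $\lambda=c$, and $d(p)\sim\log\frac1p$.

## III. Main Results

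### A. Statement of Main Results

Assumption 3 is in force throughout.

**Theorem 4 (Black box).** We have $\lim_{M\to\infty}\frac{-\log P_{\rm bb}}{M\,d(p)}=E_{\rm bb}$, where

$$E_{\rm bb}=\begin{cases}c,&\theta=\infty,\\[2pt] \displaystyle\min_{0\le\rho\le R_0}\big\{T_c(\rho)+\theta\min(\rho,\delta)\big\},&\theta<\infty.\end{cases}\tag{1}$$

Index-based codes with deterministic decoders attain this exponent.

**Theorem 5 (Known channel).** We have $\lim_{M\to\infty}\frac{-\log P_{\rm kn}}{M\log(q/p)}=T_\lambda(R_0)$. The converse holds for the uniform-error channel

$$W_0(z|x)=(1-p)\mathbf 1\{z=x\}+\frac{p}{Mq}.$$

Call a codebook *additive* if, after identifying each $B_i$ with an abelian group $\Gamma$ of order $q$, it is a coset of a subgroup of $\Gamma^M$. This includes all linear codes over $\mathbb F_q$ or a subfield.

**Theorem 6 (Linear codes).** Let $p\to0$. Any sequence of protocols with additive codebooks and $\sup_{W\in\mathcal W_p}\overline N(W)\le cM$ satisfies

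$$\sup_{W\in\mathcal W_p}P_e(W)\ge p^{(T_c(R_0)+o(1))M}.$$

Moreover, $T_c(R_0)<E_{\rm bb}$ whenever $\theta>0$.

**Theorem 7 (Efficient codes).** Let $p\to0$, let $q\ge M$ be a power of two, and suppose that $\theta\min(R_0,\delta)\ge c$. For every $\zeta>0$ and all large $M$, a randomized polynomial-time algorithm outputs, with probability at least $1-e^{-M}$, a protocol satisfying

$$\overline N(W)\le cM,\qquad P_e(W)\le p^{(E_{\rm bb}-\zeta)M}\qquad\text{for all }W\in\mathcal W_p.$$

Encoding, and the decoder's work per read, take time polynomial in $M$.

### B. Discussion and Numerical Evaluation

For $\theta=\infty$, the exponent $c\,d(p)$ per stored molecule is that of Wald's sequential test [11] between just two disjoint pools, each contaminated by a fraction $p$ of the other. Thus $e^{\Theta(M\log M)}$ messages can be handled as reliably as this binary problem.

Formula (1) reflects two bad channels, each of which replaces a read, with probability of order $p$, by a molecule from a fixed *decoy pool*. Suppose that the true and decoded codewords share $\rho M$ molecules. At least about $T_c(\rho)M$ reads must then be in error.

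- If the decoy is a codeword, only about a fraction $q^{-\rho M}$ of messages overlap it in the required way.
- If the decoy is a random pool, the chance that it completes some wrong codeword is about $q^{-\delta M}$.

An adversary that knows the message pays neither cost.

We have $T_c(R_0)\ge\delta$, with equality exactly when $\delta\le ce^{-c}$. So for $p\to0$ and $\theta>0$, the black-box exponent strictly exceeds the exponent $\delta$ of [1], including where $\delta$ is optimal against adversaries. In that same range, Theorem 6 shows that linear codes gain nothing from the channel being memoryless.

When $\theta=\infty$, opening the box changes the order of $-\log P_e$ from $Md(p)$ to $M\log M$. When $\theta<\infty$, the known-channel exponent in the units of (1) is $E_{\rm kn}=(1+\theta)T_c(R_0)$. Since $T_c(\rho)+\theta\rho\ge\min(1,\theta)(1-e^{-c})$, for $0<\theta<\infty$ we get $E_{\rm bb}=E_{\rm kn}=(1+\theta)\delta$ once $\delta$ is small enough. At such rates the black box costs nothing in the worst case.

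The table gives the exponents for $c=2$ and $p\to0$.

| $R_0$ | $\delta$, from [1] | Bound for linear codes | $E_{\rm bb}$, $\theta=4$ | $E_{\rm kn}$, $\theta=4$ | $E_{\rm bb}$, $\theta=\infty$ |
|---|---|---|---|---|---|
| 0.3 | 0.565 | 0.882 | 1.925 | 4.410 | 2 |
| 0.6 | 0.265 | 0.265 | 1.323 | 1.323 | 2 |
| 0.8 | 0.065 | 0.065 | 0.323 | 0.323 | 2 |

## IV. Achievability Proofs

Section IV-A describes the decoder used for all the results, and Section IV-B gives the main codebook lemma. Sections IV-C to IV-E treat Theorems 4, 7, and 5. Implied constants may depend on fixed parameters, but never on $W$ or $m$.

### A. Decoding Rule

Fix an integer $H\ge1$ and a small $\epsilon\in(0,\delta)$. Write $\pi_h=\pi_h(\lambda)$ and $\eta=H\epsilon+\sum_{h>H}\pi_h$. At the end of each proof we let $\epsilon\to0$ and then $H\to\infty$, so that $\eta\to0$.

The decoder takes batches of $n=\lfloor cM\rfloor-1$ reads. Let $n_y(z)$ be the number of occurrences of $z$ in a batch $y$. A word $A$ *fits* $y$ if:

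- **(F1)** at least $(1-p_0-\epsilon)n$ reads lie in $A$;
- **(F2)** for each $h\le H$, at least $(\pi_h-\epsilon)M$ molecules $z\in A$ have $n_y(z)\ge h$.

If some codeword fits, the decoder outputs the first such message. Otherwise it discards the batch and takes another.

Any $W\in\mathcal W_p$ equals $(1-p)\mathrm{Id}+pV$ for a stochastic matrix $V$. We can therefore generate read $\nu$ from three independent objects:

- a uniform index $i_\nu\in\{1,\dots,M\}$;
- a *flag* $\xi_\nu\sim\mathrm{Bernoulli}(p)$;
- a random map $\phi_\nu:\mathcal X\to\mathcal X$ with $\phi_\nu(x)\sim V(\cdot|x)$ for each $x$.

If $x$ is the stored molecule in $B_{i_\nu}$, the read is $x$ when $\xi_\nu=0$ and $\phi_\nu(x)$ otherwise.

The *state* $\omega=(i_\nu,\xi_\nu,\phi_\nu)_{\nu\le n}$ is independent of the message, and determines the batch $y_\omega(A)$ produced by any word $A$. It ranges over a set $\Omega$ that does not depend on $W$, and

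$$\log|\Omega|\le n\log\big(2M(Mq)^{Mq}\big)=\mathrm{poly}(M).$$

This is where we use that the channel sees only one molecule.

Let $P_{\rm f}(W)$ be the probability that some codeword of a wrong message fits a single batch.

**Lemma 8.** For large $M$, every index-based codebook and every $W\in\mathcal W_p$ satisfy $\overline N(W)\le cM$ and $P_e(W)\le2P_{\rm f}(W)$.

*Proof.* Let $C_i$ count the unflagged reads with index $i$. It is $\mathrm{Binomial}(n,(1-p)/M)$, which converges to $\mathrm{Poisson}(\lambda)$. Changing one read changes $\sum_iC_i$ and each $|\{i:C_i\ge h\}|$ by at most one. By McDiarmid's inequality [12], the true codeword fits with probability $1-e^{-\Omega(M)}$. Given any message, the mean number of batches is therefore at most $1+e^{-\Omega(M)}$, which gives the first claim. The second follows by a union bound over batches, since each batch is independent of the earlier ones given the message. ∎

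**Lemma 9.** Suppose that $A'$ fits $y$, and that weights $w_z\in[0,1]$ satisfy $\sum_{z\in A'}(1-w_z)\le\sigma M$. Then

$$\sum_{z\in A'}w_z\min\{n_y(z),H\}\ge M\big(T_\lambda(\sigma)-\eta\big).$$

*Proof.* The left side equals $\sum_{h\le H}\sum_{z\in A':\,n_y(z)\ge h}w_z$. By (F2), the inner sum is at least $M[\pi_h-\epsilon-\sigma]^+$. ∎

### B. A Codebook for All States

We need a tail bound in the style of the deletion method [13].

**Lemma 10.** Take $2t$-wise independent random variables and a finite family of events, each determined by a specified set of one or two of the variables. Suppose that the probabilities of the events sum to at most $\mu>0$, and let $\Delta\ge1$. Then, with probability at least $1-e^{-t}$, the following holds: if each variable is involved in at most $\Delta$ occurring events, then at most $e\mu+2\Delta t$ events occur.

*Proof.* Count the ordered $t$-tuples of occurring events whose variable sets are pairwise disjoint. The expected count is at most $\mu^t$. If the stated implication fails, choose the events one at a time. Each choice excludes at most $2\Delta$ occurring events, so the count is at least $(e\mu)^t$. Apply Markov's inequality. ∎

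Set $t=M+\lceil\log((q+1)^M+(M+1)|\Omega|)\rceil$, which is polynomial in $M$. For a list of words, let $Y_j(\omega)$ be the number of ordered pairs $m\ne m'$ such that $|A_m\cap A_{m'}|=j$ and $A_{m'}$ fits $y_\omega(A_m)$.

**Lemma 11.** Let $\gamma>0$ and $j^*\le M$. Suppose that a list of $2t$-wise independent random words satisfies:

1. $\sum_m\mathbb P(S\subseteq A_m)\le2Kq^{-|S|}$ for every subset $S$ of a word with $|S|\le j^*$;
2. $\sum_{m\ne m'}\mathbb P\big(A_{m'}\text{ fits }y_\omega(A_m)\big)\le e^{O(M)}Kq^{-\gamma M}$, uniformly over $\omega\in\Omega$.

Then, with probability at least $1-e^{-M}$, for all $\omega\in\Omega$ and $j\le j^*$,

$$Y_j(\omega)\le e^{O(M)}K\,q^{-\min(j,\,R_0M,\,\gamma M)}.\tag{2}$$

*Proof.* For each $S$, apply Lemma 10 with $\Delta=1$ to the events $\{S\subseteq A_m\}$. At most $2eKq^{-|S|}+2t$ words then contain $S$. If this holds for all $S$, each $m$ lies in at most

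$$\Delta_j=2^{M+1}(2eKq^{-j}+2t)$$

ordered pairs with intersection size $j$. For each $(\omega,j)$, apply Lemma 10 with $\Delta=\Delta_j$ to the events counted by $Y_j(\omega)$. This gives

$$Y_j(\omega)\le e^{O(M)}Kq^{-\gamma M}+2t\Delta_j,$$

which implies (2), since $Kq^{-R_0M}=1$ and $t=\mathrm{poly}(M)$. We have applied Lemma 10 at most $(q+1)^M+(M+1)|\Omega|$ times, so the total failure probability is at most $e^{-M}$. ∎

Now take a codebook of size $K$ that satisfies (2) and has all pairwise intersections at most $j^*$. Suppose that $A_{m'}$ fits $y_\omega(A_m)$, with intersection size $j$. Every read outside $A_m$ is flagged. Lemma 9 with $w_z=\mathbf 1\{z\notin A_m\}$ shows that $\omega$ has at least $M(T_\lambda(j/M)-\eta)$ flags.

The probability of at least $s$ flags is at most $2^np^s$. Given $\omega$, the fraction of messages that suffer such a fit is at most $Y_j(\omega)/K$. Hence, for every $W\in\mathcal W_p$,

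$$P_{\rm f}(W)\le e^{O(M)}\sum_{j\le j^*}p^{M(T_\lambda(j/M)-\eta)}\,q^{-\min(j,\,R_0M,\,\gamma M)},\tag{3}$$

where the $j$-th term bounds the contribution of intersection size $j$.

### C. Achievability in Theorem 4

Draw $2K$ independent uniform words, and put $j^*=(R_0+\epsilon)M$ and $\gamma=\delta-\epsilon$. Condition 1 of Lemma 11 is immediate. A word that fits a given batch must contain at least $(\pi_1-\epsilon)M$ of its at most $n$ distinct molecules. This has probability at most $2^nq^{-(\pi_1-\epsilon)M}$, which gives condition 2.

The expected number of words that meet another word in more than $j^*$ molecules is at most $(2K)^22^Mq^{-j^*}=o(K)$. So in some realization (2) holds and there are at most $K$ such words. Delete them and keep $K$ of the rest. Deletion does not increase $Y_j(\omega)$, so (3) holds.

**The case $p_0=0$.** Let $\theta'\le\theta$ be finite and nonnegative. By (3) and Lemma 8,

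$$\liminf\frac{-\log P_{\rm bb}}{M\log(1/p)}\ge\min_{0\le\rho\le R_0+\epsilon}\big\{T_c(\rho)+\theta'\min(\rho,R_0,\delta-\epsilon)\big\}-\eta.$$

Let $\epsilon\to0$ and $H\to\infty$. If $\theta<\infty$, take $\theta'=\theta$. Otherwise let $\theta'\to\infty$, in which case the minimum tends to $T_c(0)=c$.

**The case $p_0>0$.** By (3), intersections larger than $\epsilon M$ contribute $e^{-\Omega(M\log M)}$. Suppose instead that a wrong codeword fits and agrees with $A_m$ on an index set $\mathcal I$ with $|\mathcal I|\le\epsilon M$. By (F1), at least $(1-p_0-\epsilon)n$ reads are flagged or have $i_\nu\in\mathcal I$. For fixed $\mathcal I$, each read has this property independently with probability at most $p+\epsilon$.

For small $\epsilon$, the Chernoff bound and a union bound over $\mathcal I$ give probability at most

$$\exp\big(Mh_{\rm b}(\epsilon)-nD(1-p_0-\epsilon\,\|\,p+\epsilon)\big),$$

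where $h_{\rm b}$ is the binary entropy. As $M\to\infty$ and then $\epsilon\to0$, the exponent per molecule tends to $c\,d(p_0)$. ∎

### D. Proof of Theorem 7

Identify each $B_i$ with $\mathbb F_q$. Put $k=R_0M$ and $\ell=\lfloor(\pi_1-(1+2c)\epsilon)M\rfloor$, with $\epsilon$ small enough that $\ell>k$.

Let $\tau:\mathbb F_q^k\to\mathbb F_q^{\ell-k}$ have uniform, $2t$-wise independent values. To obtain it, evaluate a random polynomial of degree less than $2t$ over $\mathbb F_{q^M}$ and keep $\ell-k$ coordinates. Let $A_m$ be the encoding of $(m,\tau(m))$ by a Reed–Solomon code of length $M$ and dimension $\ell$.

Given a batch, keep the first read in each $B_i$ and erase the indices that have none. Relative to any fitting word, there are at least $(\pi_1-\epsilon)M$ unerased positions and at most $\epsilon cM$ errors. The number of unerased positions minus twice the number of errors is therefore at least $\ell$. Hence at most one Reed–Solomon codeword fits, and standard errors-and-erasures decoding finds it in polynomial time. Checking the fit and the tag then implements our decoder.

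We apply Lemma 11 with $j^*=\ell$, which bounds all intersections, and $\gamma=(\ell-k)/M$.

- A set $S$ as in condition 1 lies in $q^{\ell-|S|}$ Reed–Solomon codewords. Each belongs to our code with probability $q^{k-\ell}$, so condition 1 holds.
- Given $A_m$ and $\omega$, at most one Reed–Solomon codeword fits. If its message part is $m'\ne m$, its tag is correct with probability $q^{k-\ell}$, so condition 2 holds.

Thus (3) holds with probability at least $1-e^{-M}$. For finite $\theta'\le\theta$, the resulting exponent is, in the limit $\epsilon\to0$ and $H\to\infty$, at least

$$\min_{0\le\rho\le1}\big\{T_c(\rho)+\theta'\min(\rho,R_0,\delta)\big\}.$$

If $\theta'\min(R_0,\delta)\ge c$, every $\rho>R_0$ gives a value of at least $c=T_c(0)$, so we may restrict to $\rho\le R_0$. Taking $\theta'=\theta$, or $\theta'\to\infty$ when $\theta=\infty$, gives $E_{\rm bb}$. ∎

### E. Achievability in Theorem 5

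Fix $W\in\mathcal W_p$. For a word $A$, put $g_A(z)=\sum_{x\in A}W(z|x)$, so that a read equals $z$ with probability $g_A(z)/M$. Define

$$f_A(z)=\begin{cases}q,&z\in A,\\ \max\{1,\;q\,g_A(z)/p\},&z\notin A,\end{cases}\qquad F(A,A')=\prod_{z\in A'}f_A(z).$$

Since $\sum_{z\notin A}g_A(z)\le pM$, we have $\sum_zf_A(z)\le3qM$. For a uniform word $A'$, the AM–GM inequality gives

$$\mathbb E F(A,A')=\prod_{i=1}^M\frac1q\sum_{z\in B_i}f_A(z)\le3^M.$$

Drawing $2K$ independent words and keeping the better half therefore yields a codebook with

$$\sum_{m'\ne m}F(A_m,A_{m'})\le4K3^M\quad\text{for every }m.\tag{4}$$

Fix $m\ne m'$. Write $g=g_{A_m}$, $f=f_{A_m}$, and $F(A_m,A_{m'})=q^{\sigma M}$. By (4), for large $M$ we have $\sigma\le R':=R_0+\epsilon<\pi_1$.

For $z\in A_{m'}$, put $w_z=[1-\log_qf(z)]^+$, so that $\sum_z(1-w_z)\le\sigma M$. We claim that

$$g(z)\le e^{g(z)}(p/q)^{w_z}.\tag{5}$$

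This is trivial if $w_z=0$. Otherwise $z\notin A_m$, and $g(z)\le(p/q)q^{1-w_z}\le(p/q)^{w_z}$.

Let $a\in\{0,\dots,H\}^{A_{m'}}$. By a union bound over the positions of the reads, the probability given $m$ that $n_y(z)\ge a_z$ for all $z$ is at most $\prod_z(c\,g(z))^{a_z}$. By (5) and $\sum_zg(z)\le M$, this is at most $e^{O(M)}(p/q)^{\sum_zw_za_z}$.

If $A_{m'}$ fits, then Lemma 9 applies to $a_z=\min\{n_y(z),H\}$. Summing over at most $(H+1)^M$ vectors $a$ gives

$$\mathbb P(A_{m'}\text{ fits}\mid m)\le e^{O(M)}(p/q)^{M(T_\lambda(\sigma)-\eta)}\le e^{O(M)}(p/q)^{M(T_\lambda(R')-\eta)}\,\frac{F(A_m,A_{m'})}{q^{R'M}}.$$

The last step uses $T_\lambda(\sigma)\ge T_\lambda(R')+R'-\sigma$, which follows from the term $h=1$. Summing over $m'$ with (4) gives $P_{\rm f}(W)\le e^{O(M)}(p/q)^{M(T_\lambda(R')-\eta)}$, uniformly in $W$. Apply Lemma 8, and let $\epsilon\to0$ and $H\to\infty$. ∎

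## V. Converse Proofs

Section V-A treats $\theta=\infty$. Section V-B sets up a change of measure, which Sections V-C to V-E apply to different channels. Codewords may now be multisets, and decoders may be randomized.

### A. Converse in Theorem 4 for $\theta=\infty$

**Lemma 12.** Any protocol with $\sup_W\overline N(W)\le cM$ and $\overline P=\sup_WP_e(W)$ satisfies

$$(1-\overline P-1/K)\log\frac1{\overline P}\le cM\,d(p)+\log2.$$

*Proof.* Let $U_m(z)=A_m(z)/M$, and let $W^{(m)}(z|x)=(1-p)\mathbf 1\{z=x\}+pU_m(z)$. Draw $m$ and $m'$ independently and uniformly. Under $\mathbb P$, store $m$ and use $W^{(m')}$. Under $\mathbb Q$, store $m'$ and use $W^{(m)}$.

Given $(m,m')$, the reads are i.i.d. with respective laws $(1-p)U_m+pU_{m'}$ and $pU_m+(1-p)U_{m'}$. By data processing, the divergence between these laws is at most $d(p)$. By Wald's identity [11], the divergence between the two laws of $(m,m')$ and the stopped transcript is at most $cM\,d(p)$.

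The event $\{\hat m=m\ne m'\}$ has $\mathbb P$-probability at least $1-\overline P-1/K$ and $\mathbb Q$-probability at most $\overline P$. Data processing applied to this event gives the claim. ∎

Hence either $\overline P\ge1/M$, or $\log(1/\overline P)\le(1+o(1))cM\,d(p)$. In both cases the exponent is at most $c$.

### B. Cores and a Change of Measure

Fix $c'>c$, $\rho\in(0,R_0)$, and $\epsilon\in(0,R_0-\rho)$. From now on $n=\lceil c'M\rceil$, and we write

$$\lambda'=(1-p_0)c',\qquad r=\lfloor\rho M\rfloor,\qquad s=(\rho+\epsilon)M,\qquad J=(2e)^Mq^s.$$

Consider a protocol with $\overline N(W_0)\le cM$. We may assume that $P_e(W_0)\le\frac12(1-c/c')$, since otherwise all the remaining converses are immediate.

Let $Q_{m'}(z)=(1-p)A_{m'}(z)/M+p/(Mq)$ be the law of a read under $W_0$. For $y\in\mathcal X^n$, let $\psi(m'|y)$ be the probability that the decoder, when fed $y$, stops within $n$ reads and outputs $m'$.

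**Definition 13.** The *core* of $(m',y)$ is the sub-multiset of $A_{m'}$ containing all copies of:

- the $r$ distinct molecules of $A_{m'}$ that occur most often in $y$, with ties broken in a fixed order (or all molecules, if there are fewer than $r$);
- every molecule with multiplicity greater than $1/\epsilon$.

The core has at most $s$ distinct molecules. The *fringe* $G$ is the set of the other molecules of $A_{m'}$ that occur in $y$, and $u$ is the number of reads in $G$. The pair $(m',y)$ is *good* if:

1. $u\le(T_{\lambda'}(\rho)+\epsilon)M$;
2. $|G|\le(\pi_1(\lambda')-\rho+\epsilon)M$;
3. for at least $K/(2MJ)$ messages $m\ne m'$, the multiset $A_m$ contains the core.

**Lemma 14.** For large $M$,

$$\frac1K\sum_{(m',y)\text{ good}}Q_{m'}^n(y)\,\psi(m'|y)\ge\kappa:=\tfrac14(1-c/c').$$

*Proof.* By Markov's inequality and the bound on $P_e(W_0)$, the sum over all pairs is at least $2\kappa$. It suffices to show that $(m',y)$ is good with probability $1-o(1)$ when $m'$ is uniform and $y\sim Q^n_{m'}$.

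Label the $M$ stored copies, and let $C_i$ count the unflagged reads of copy $i$. Under $W_0$ a flagged read is uniform on $\mathcal X$. The expected number of flagged reads that land in $A_{m'}$ is thus at most $n/q=o(M)$.

As in Lemma 8, $|\{i:C_i\ge h\}|/M\to\pi_h(\lambda')$ in probability for each $h$. Taking $h=1$ gives condition 2, because the core contains either $r$ of the observed molecules of $A_{m'}$ or all of them.

The number of unflagged reads outside the $r$ most-read copies is

$$\sum_{h\ge1}\big[\,|\{i:C_i\ge h\}|-r\,\big]^+.$$

The terms with $h>H$ have total expectation at most $M\,\mathbb E[C_1^2]/H=O(M/H)$. So this sum, divided by $M$, converges in probability to $T_{\lambda'}(\rho)$. Those $r$ copies belong to at most $r$ molecules, and removing the $r$ most frequent molecules removes at least as many reads. This gives condition 1.

The number of multisets of size at most $M$ with at most $s$ distinct molecules is at most $2^M(eMq/s)^s\le J$. Call one *rare* if it is contained in the codewords of fewer than $K/(MJ)$ messages. At most $K/M$ messages have a codeword containing a rare multiset. Since $K/(MJ)\to\infty$, condition 3 holds for all other messages and every $y$. ∎

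Let $W$ be any inner channel, and let $P_m$ be the law of a read under $W$ given $m$. Then

$$P_e(W)\ge\frac1K\sum_{(m',y)\text{ good}}Q_{m'}^n(y)\,\psi(m'|y)\sum_{m\ne m'}\frac{P_m^n(y)}{Q_{m'}^n(y)}.\tag{6}$$

We will choose $W$ at random, independently of the message. If the inner sum in (6) has expectation at least $\Lambda$ for every good pair, then Lemma 14 shows that some realization has $P_e(W)\ge\kappa\Lambda$.

All our channels have the form

$$W(z|x)=(1-p)\mathbf 1\{z=x\}+\frac p{2Mq}+\frac p2V(z|x),\tag{7}$$

with $V$ stochastic, and so belong to $\mathcal W_p$. Suppose that $A_m$ contains the core. A read $z$ outside $G$ lies in the core or outside $A_{m'}$, so $A_m(z)\ge A_{m'}(z)$ and $P_m(z)\ge Q_{m'}(z)/2$. For $z\in G$, we have $Q_{m'}(z)\le1/(\epsilon M)$. Therefore, for any $a\ge0$,

$$P_m(z)\ge\frac a{2M}\ \text{ for all }z\in G\quad\Longrightarrow\quad\frac{P^n_m(y)}{Q^n_{m'}(y)}\ge2^{-n}(\epsilon a)^u.\tag{8}$$

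### C. Converse in Theorem 4 for $\theta<\infty$

Here $\lambda'=c'$. In (7), take $V(z|x)=Z(z)/M$, where the decoy pool $Z$ is a random multiset of size $M$. If $G\subseteq Z$, then (8) applies with $a=p$ to every $m$ counted in condition 3. We may thus take

$$\Lambda=e^{-O(M)}\,q^{(R_0-\rho-\epsilon)M}\,p^{(T_{c'}(\rho)+\epsilon)M}\,\min_{(m',y)\text{ good}}\mathbb P(G\subseteq Z).$$

First let $Z$ be the codeword of a uniformly random message. Then $\mathbb P(G\subseteq Z)\ge1/K$, and so

$$\sup_WP_e(W)\ge e^{-O(M)}\,p^{(T_{c'}(\rho)+\epsilon)M}\,q^{-(\rho+\epsilon)M}.$$

Next let $Z$ be a uniformly random $M$-element subset of $\mathcal X$. With $b=|G|$,

$$\mathbb P(G\subseteq Z)=\binom Mb\Big/\binom{Mq}b\ge\Big(\frac b{eMq}\Big)^b\ge e^{-M}q^{-b}.$$

By condition 2,

$$\sup_WP_e(W)\ge e^{-O(M)}\,p^{(T_{c'}(\rho)+\epsilon)M}\,q^{-(\pi_1(c')-R_0+2\epsilon)M}.$$

Letting $\epsilon\to0$ and $c'\downarrow c$, the two bounds show that the exponent is at most $T_c(\rho)+\theta\min(\rho,\delta)$. This holds for every $\rho\in(0,R_0)$, and at the endpoints by continuity. Theorem 4 follows. ∎

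### D. Converse in Theorem 5

The channel $W_0$ has the form (7) with $V$ uniform. For every good pair, (8) applies with $a=p/q$ to at least one $m\ne m'$. Hence

$$P_e(W_0)\ge e^{-O(M)}(p/q)^{(T_{\lambda'}(\rho)+\epsilon)M}.$$

This used the read constraint only under $W_0$. Let $\epsilon\to0$, $c'\downarrow c$, and $\rho\uparrow R_0$. ∎

### E. Proof of Theorem 6

Let the codebook be a coset of the subgroup $\mathcal C\le\Gamma^M$. For each index set $\mathcal I$ with $|\mathcal I|\le s$, we have $q^{|\mathcal I|}<K=|\mathcal C|$. So there is a nonzero $v^{\mathcal I}\in\mathcal C$ that vanishes on $\mathcal I$. Choose $\mathcal I$ uniformly among these sets, and let $V$ in (7) add $v^{\mathcal I}_i$ to each molecule of $B_i$.

Fix a good pair. With probability at least $2^{-M}$, the set $\mathcal I$ is exactly the index set of its core. In that case $A_m=A_{m'}-v^{\mathcal I}$ is a different codeword that contains the core, and $V$ maps it onto $A_{m'}$. Thus (8) applies with $a=p$, giving

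$$\sup_WP_e(W)\ge e^{-O(M)}p^{(T_{c'}(\rho)+\epsilon)M}.$$

Let $\epsilon\to0$, $c'\downarrow c$, and $\rho\uparrow R_0$ to obtain the first claim.

Since $R_0<\pi_1(c)$, we have $T_c(\rho)>T_c(R_0)$ for all $\rho<R_0$. In particular $c>T_c(R_0)$, which settles the second claim for $\theta=\infty$. For $0<\theta<\infty$, the expression minimized in (1) also exceeds $T_c(R_0)$ at $\rho=R_0$, and its minimum is attained. ∎

## VI. Conclusion

We have determined the variable-read error exponent of concatenated DNA storage codes when the inner code is known only through its error probability. If $\log\frac1p=o(\log M)$, this exponent is the same at all rates covered by Assumption 3. If $p\to0$ at most polynomially fast, it strictly exceeds the exponent obtained against adversaries in [1], and attaining it requires a nonlinear outer code.

Two questions remain open. Our codebooks are chosen at random, and the efficient construction needs $p\to0$ and the conditions of Theorem 7, so an explicit construction for all parameters would be of interest. Our guarantees are also averaged over messages. The corresponding exponent for the worst message, with an encoder that may use private randomness, is not determined here.
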